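# Exact kinetic limits of Pareto-optimal signal compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fluctuating signal drives a binary switch $Y$ and is compressed into a discrete readout $Z$. Berx computed the Pareto front between the cost $H(Z)$ and the information $I(Z,Y)$ for an infinitely fast switch. I determine how far kinetics alone can raise this front, for linear Langevin signals with Gaussian noise or shot noise. The switch may have finitely many hidden states and signal-dependent barriers. It must keep its logistic equilibrium response, couple energetically to the signal only through $Y$, and obey detailed balance at each frozen signal value. An explicit construction shows that the second law is then the only constraint on the stationary responses that can be approached. The best front is therefore independent of the bias of the switch. For Gaussian signals it lies strictly above the fast-switch front at every positive cost, and three states can erase a large bias while two cannot. As $H\to0$, the best Gaussian efficiency $I/H$ is of order $1/\ln(1/H)$ for fast switches and $1/\sqrt{\ln(1/H)}$ for two-state switches, and it tends to $1$ with hidden states. Under sufficiently sparse Laplace shot noise, one threshold can retain more information than any readout and any such kinetics can for a Gaussian signal of equal variance.

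---

Does a switch share the most information with a signal when it follows that signal instantly? Tegmark and Wu [1] studied the trade-off between the entropy of a readout $Z$ and its information about a binary variable $Y$, a constrained form of the deterministic information bottleneck [2]. Berx [3] computed this trade-off when $Y$ is a thermal two-state switch tilted by a Langevin signal. The resulting fronts depend strongly on the bias of the switch, and at zero bias Gaussian signals outperform shot noise. These calculations are adiabatic: the switch is taken to be in equilibrium with the current signal.

Beyond that limit, stochastic thermodynamics supplies bounds. Dissipation bounds the information flow, or learning rate, into a sensor [4–6]. Barato, Hartich and Seifert [6] observed that the signal can pay this cost for an equilibrium receptor. Das, Rao and Iyengar [7] obtained bounds on the mutual information itself for finite-state signals. It is also known that a finite relaxation time can help an analogue response [8]. These works do not determine which responses a sensor with a given equilibrium behaviour can realise. I answer that question for the setting of Ref. [3], and so find the best front that kinetics can produce.

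Time is measured in units of the signal's relaxation time, energy in units of $k_BT$, and information in nats. The standardised signal $U$ is stationary, with generator

$$
\text{(G)}\;\; Lf=f''-uf',\qquad\text{or}\qquad \text{(S)}\;\; Lf=-uf'+\nu\,\mathbb E[f(u+A)-f(u)].\tag{1}
$$

In the shot-noise case (S), kicks arrive at a finite rate $\nu$ and have any law with $\mathbb EA=0$ and $\nu\mathbb EA^2=2$. The stationary density is $P$, and $\langle\cdot\rangle$ is the average over it.

Fix a sensitivity $\lambda>0$ and a bias $\kappa$. A *passive switch* has finitely many states $i$, with outputs $y_i\in\{0,1\}$ and energies $E_i-\lambda uy_i$, where

$$\sum_{y_i=1}e^{-E_i}=e^{\kappa}\sum_{y_i=0}e^{-E_i}.$$

Its rates $k_{ij}(u)$ are continuous. At each $u$ they are irreducible and obey detailed balance for these energies. The switch does not act back on the signal.

At frozen signal, every passive switch has the response of Ref. [3],

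$$w(u)=\sigma(\kappa+\lambda u),\qquad \sigma(x)=1/(1+e^{-x}).$$

When the signal fluctuates, what matters is the *stationary response* $v(u)=\Pr(Y=1\mid U=u)$. Suppose an encoder $Z=g(U)$ has bin probabilities $p_z$, and let $v_z$ be the bin averages of $v$. It retains the information

$$I(g,v)=h(\langle v\rangle)-\sum_zp_zh(v_z),$$

where $h$ is the binary entropy. Taking the supremum under $H(Z)\le H$ defines three fronts:

- $I_{\rm ad}(H)$, the adiabatic front of Ref. [3], for which $v=w$;
- $I_2(H)$, optimised also over all two-state passive switches;
- $I_*(H)$, optimised also over all passive switches.

At $H=\infty$ the quantity optimised is $I(U,Y)$.

The signal delivers a mean power $\lambda\langle uv\rangle$ to the switch. The learning rate of the output is

$$
\text{(G)}\;\;\ell(v)=\Big\langle\frac{v'^2}{v(1-v)}\Big\rangle,\qquad
\text{(S)}\;\;\ell(v)=\nu\,\mathbb E\,D\big(v(U)\,\|\,v(U+A)\big),
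$$

where $D$ is the Kullback–Leibler divergence. In case (G), $0/0=0$, and $\ell=\infty$ unless $v$ is locally absolutely continuous. Define

$$
\Sigma(v)=\lambda\langle uv\rangle-\ell(v),\qquad \mathcal K_\lambda=\{v:\mathbb R\to[0,1]\;:\;\Sigma(v)\ge0\}.
$$

**Theorem 1.** *For either signal in (1) and every $\kappa$, the closure in $L^1(P)$ of the stationary responses of passive switches is $\mathcal K_\lambda$. Hence*

$$
I_*(H)=\sup\{I(g,v):\ H(g(U))\le H,\ \ \ell(v)\le\lambda\langle uv\rangle\},\tag{2}
$$

*which does not depend on $\kappa$.*

All proofs are in the Supplemental Material. The necessity of $\Sigma\ge0$ is the inequality of Refs. [5,6], adapted to these signals. The new part is its sufficiency.

The construction attaches a finite ladder of energy levels to the switch. Flips at some signal values charge the ladder, and flips at other values draw on it. The ladder stays charged when the target response has $\Sigma>0$. Energy harvesting from external noise is an old idea [9], and ladders are standard models of work storage [10]. Related achievability results are known for catalytic state transformations [11] and periodically driven pumps [12].

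For Gaussian signals the improvement, and the number of states it requires, can be made explicit. A *trigger* is the limiting two-state switch that is frozen while $a<u<b$ and infinitely fast otherwise. It is a thermal Schmitt trigger.

**Theorem 2.** *Let the signal be Gaussian.*

*(a) For every $0<H\le\infty$, $I_*(H)>I_{\rm ad}(H)$.*

*(b) No passive switch exceeds the bound*

$$I_*(\infty)\le\big(8/\lambda^2+1/\ln2\big)^{-1}.\tag{3}$$

*As $\lambda\to0$ at fixed $\kappa$, $I_*(\infty)/I_{\rm ad}(\infty)\to\cosh^2(\kappa/2)$.*

*(c) For each mean occupancy $\langle v\rangle\in(0,1)$, a single trigger is at least as good, at every $H$, as all two-state switches with that occupancy. The front $I_2$ is the envelope of this one-parameter family. At fixed $\lambda$, $I_2(\infty)=O(|\kappa|^{1/2}e^{-|\kappa|})$ as $|\kappa|\to\infty$.*

*(d) For every $\kappa'$, three-state switches of bias $\kappa$ approximate the response $\sigma(\kappa'+\lambda u)$ arbitrarily well in $L^1(P)$.*

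At the bias $\kappa=3$ used in Ref. [3], the weak-coupling gain is about $5.5$. The trigger with occupancy $\langle w\rangle$ is $w$ itself, so a two-state switch can gain only by shifting its occupancy. In (d), the extra state is a trap that is opened mainly during rare excursions of the signal, in the spirit of the finite-memory tests of Hellman and Cover [13].

The three fronts separate most strongly when the readout must be cheap.

**Theorem 3.** *For a Gaussian signal and fixed $\kappa$ and $\lambda>0$, as $H\to0$,*

$$
\frac{I_{\rm ad}(H)}H\sim\frac{\ln(1/w_{\min})}{\ln(1/H)},\qquad
\frac{I_2(H)}H\sim\lambda\sqrt{\frac2{\ln(1/H)}},\qquad
\frac{I_*(H)}H\to1,\tag{4}
$$

*where $w_{\min}=\min(\langle w\rangle,1-\langle w\rangle)$.*

The adiabatic front leaves the origin with zero slope. The optimal front is tangent to the absolute bound $I=H$, however weak the coupling.

Kinetics also changes the comparison between noise sources. Ref. [3] uses Laplace-distributed kicks with $\mu=\nu/2$.

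**Theorem 4.** *(a) For every fixed shot noise (S), $\liminf_{\lambda\to0}8I_*(\infty)/\lambda^2>1$. For the Gaussian signal the limit equals $1$.*

*(b) For Laplace kicks and every $\lambda>0$, the readout $Z=\operatorname{sgn}U$ gives*

$$I_*(\ln2)\ge\ln2-h\big(\sigma(\lambda/\sqrt{2\mu})\big).\tag{5}$$

*If $\mu\le1/2$, this strictly exceeds the Gaussian bound (3).*

For example, at $\lambda=3$ and $\kappa=0$, Fig. 3(a) of Ref. [3] places the adiabatic front for $\mu=1/2$ below the Gaussian one. With optimised kinetics, one threshold on that shot noise retains more than $0.72$ bits. No passive switch and no readout reach $0.62$ bits with the Gaussian signal.

To conclude, the adiabatic fronts can be raised exactly as far as (2) and no further, without fuel and without changing the equilibrium response. These statements concern suprema: no bound is imposed on rates or equilibration times, nor, for $I_*$, on the number of states. I have not determined how many states are needed to come within a given distance of $I_*$.

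---

# Supplemental Material

Sections I and II prove Theorem 1. Sections III and IV prove Theorem 2, and Sections V and VI prove Theorems 3 and 4.

Let $\mathcal C$ be the class of $C^2$ functions with bounded first and second derivatives. Then $\langle Lf\rangle=0$ for $f\in\mathcal C$, and $Lu=-u$. Write $\chi_R(u)=\chi(u/R)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to $1$ near $0$.

Given the signal path, the unit-time transition matrices of a passive switch have positive entries. The signal is ergodic, so the switch forgets its initial state and the joint process has a unique stationary law. For fixed $g$, including the identity, $I(g,v)$ is continuous in $v\in L^1(P)$. The reflection $(u,y,\kappa)\mapsto(-u,1-y,-\kappa)$ is a symmetry of the Gaussian problem.

## I. Proof of the second-law bound

Let $q_i(u)$ be the stationary probability of state $i$ given $U=u$. Set

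$$
J_i=\sum_j(q_jk_{ji}-q_ik_{ij}),\quad J=\sum_iy_iJ_i,\quad \varphi_i=\ln q_i+E_i,\quad F=\sum_iq_i\varphi_i .
$$

The function $F$ is bounded. By detailed balance, each edge contributes a term of the form $-(\alpha-\beta)\ln(\alpha/\beta)\le0$ to $\sum_iJ_i(\varphi_i-\lambda uy_i)$. Thus, wherever all $q_i$ are positive,

$$\sum_iJ_i\varphi_i\le\lambda uJ.\tag{S1}$$

Stationarity, tested on $yu\chi_R(u)$, gives

$$\langle\chi_RuJ\rangle=-\langle vL(u\chi_R)\rangle\longrightarrow\langle uv\rangle\qquad(R\to\infty).\tag{S2}$$

*Gaussian noise.* The stationary equations are $Lq_i=-J_i$, so $q_i\in C^2$. If $q_i(u_0)=0$, then $u_0$ is a minimum and $J_i(u_0)\le0$. The probabilities of all neighbours of $i$ then vanish at $u_0$. By irreducibility all $q_j(u_0)$ vanish, which is impossible. So (S1) applies everywhere, and

$$LF=\sum_i\frac{q_i'^2}{q_i}-\sum_iJ_i\varphi_i\ge\frac{v'^2}{v(1-v)}-\lambda uJ.$$

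Here Cauchy–Schwarz was used within each output class. Multiply by $\chi_R$ and average. Since $\langle\chi_RLF\rangle=\langle FL\chi_R\rangle\to0$, (S2) yields $\ell(v)\le\lambda\langle uv\rangle$.

*Shot noise.* The law of $U$ is non-degenerate and self-decomposable, and therefore has a density [14]. With $P_i=Pq_i$ and $P_A$ the kick law,

$$(uP_i)'=\nu(P_i-P_A*P_i)-PJ_i .$$

Summing over $i$ shows that $(uP)'$ is integrable. As $P$ is integrable too, $uP\to0$ at $u=0$.

If $P_i$ vanished at some $u_0\ne0$, Grönwall's inequality would make it vanish on the whole half-line beyond $u_0$. This is impossible, because every state is visited and kicks of either sign can arrive in arbitrarily quick succession. So $P_i>0$ away from $0$.

The expression $PF$ is homogeneous of degree one in $(P_i)$, with partial derivatives $\varphi_i$. Away from $0$, (S1) therefore gives

$$(uPF)'=\sum_i\varphi_i\,(uP_i)'\ge\nu\sum_i\varphi_i(P_i-P_A*P_i)-\lambda uPJ .$$

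The last sum is bounded below by an integrable function, because $F$ is bounded and the $\varphi_i$ are bounded above. Integrate against $\chi_R$ on each half-line and let $R\to\infty$. The left side gives $-\langle Fu\chi_R'\rangle\to0$, so

$$\nu\,\mathbb E\,D\big(q(U)\,\|\,q(U+A)\big)\le\lambda\langle uv\rangle.$$

By the log-sum inequality, the left side is at least $\ell(v)$.

Finally, $\ell$ is convex and lower semicontinuous on $L^1(P)$. In case (G) these are standard properties of Fisher information. In case (S) they follow from the same properties of $D$ and Fatou's lemma. So $\mathcal K_\lambda$ is closed and convex, and it contains every stationary response.

## II. Construction of a switch with a prescribed response

For $G\in\mathcal C$, expanding $\langle L\ln(1+e^G)\rangle=0$ gives $\ell(\sigma(G))=-\langle\sigma(G)LG\rangle$ for both signals. Hence

$$\Sigma(\sigma(G))=\langle\sigma(G)\,L(G-\lambda u)\rangle.\tag{S3}$$

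In particular, $v^\circ=\sigma(\lambda u/2)$ has $\Sigma(v^\circ)=\tfrac\lambda2\langle uv^\circ\rangle>0$.

*Reduction to smooth targets.* Let $v\in\mathcal K_\lambda$. Mixing in small amounts of $v^\circ$ and of the constant $1/2$ makes $\Sigma(v)>0$ and $G=\operatorname{logit}v$ bounded. Approximate $G$ almost everywhere by uniformly bounded $C_c^\infty$ functions, and also in $H^1(P)$ in case (G). Then $\Sigma$ converges, so we may take $G\in C_c^\infty$.

Next replace $G$ by $G+(1-\chi_R)(\kappa+\lambda u)$. Its first two derivatives are bounded uniformly in $R\ge1$. By (S3) and dominated convergence, $\Sigma$ converges as $R\to\infty$. It therefore suffices to approximate targets of the form

$$v=\sigma(\kappa+\lambda u+f),\qquad f\in C_c^\infty,\qquad\langle vLf\rangle>0.\tag{S4}$$

*The switch.* The states are $(y,n)$ with $0\le n\le2N$, and their energies are $\epsilon n-(\kappa+\lambda u)y$. The equilibrium response is exactly $w$. For $j\in\mathbb Z$, put

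$$\alpha_j(u)=\big(1-|f(u)/\epsilon-j|\big)_+,\qquad w_j(u)=\sigma(\kappa+\lambda u+\epsilon j).$$

The $\alpha_j$ sum to one and vanish for $|j|>m$, for some integer $m\ge1$. The transitions are:

- flips $(0,n+j)\to(1,n)$ at rate $k\alpha_jw_j$, with reverse rate $k\alpha_j(1-w_j)$;
- leaks $(y,n+1)\to(y,n)$ at rate $d_n$, with reverse rate $d_ne^{-\epsilon}$.

Here $d_n=d_-$ for $n<N$ and $d_n=d_+$ for $n\ge N$. Transitions that would leave the ladder are omitted. Detailed balance holds on every edge, and the switch is irreducible for $N>m$.

Realise the flips with a Poisson clock of rate $k$. At each ring, draw $j$ with probability $\alpha_j(U)$, and draw $y'=1$ with probability $w_j(U)$, otherwise $y'=0$. Move to $(y',n+j(y-y'))$ if that state exists.

*The unbounded ladder.* Suppose no move is ever blocked. The output $\tilde Y$ is then redrawn at rate $k$ with mean $\hat v=\sum_j\alpha_jw_j$, and $|\hat v-v|\le\epsilon$. Its stationary response is

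$$\tilde v(u)=\mathbb E[\hat v(U_{-\zeta})\mid U_0=u],$$

where $\zeta$ is exponential with rate $k$. Thus $\langle|\tilde v-v|\rangle\le\epsilon+o(1)$ as $k\to\infty$, uniformly in $\epsilon$.

Flips deliver energy to the ladder at the mean rate

$$\Pi=k\,\mathbb E\sum_j\epsilon j\,\alpha_j(U)\,\big(\tilde Y-w_j(U)\big).$$

Replacing $\epsilon j$ by $f(U)$ changes this by at most $k\epsilon$. Stationarity, tested on $yf(u)$, gives $k\,\mathbb E[f(U)(\tilde Y-\hat v(U))]=\langle\tilde vLf\rangle$. Therefore

$$\Pi\ge\langle\tilde vLf\rangle-k\epsilon .$$

The function $Lf$ is bounded. By (S4), taking $k$ large and then $\epsilon$ small makes $\Pi>0$, with $\tilde v$ as close to $v$ as desired. Fix these values, and choose $0<d_-<d_+$ with

$$\epsilon(1-e^{-\epsilon})d_-<\Pi<\epsilon(1-e^{-\epsilon})d_+.$$

By the ergodic theorem, the unbounded walk $n_t$ tends to $+\infty$ with constant leak $d_-$, and to $-\infty$ with constant leak $d_+$. This holds from either initial output, since the output is redrawn at the first ring.

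*The ends of the ladder are rarely visited.* Run the finite switch in its stationary state. Use two leak clocks, of rates $d_-$ and $d_-e^{-\epsilon}$, that act everywhere, and two further clocks for the extra leak in the upper half. Fix integers $r,M\ge1$.

Let $C_r$ be the event that, during $[0,1]$, the first upward leak clock rings exactly $r+m$ times and no other clock rings. Its probability $c_r>0$ does not depend on $N$. It is independent of the initial state, the signal and the later rings.

Let $B_r$ be the event that the unbounded walk with leak $d_-$, started at time $1$ from either output, ever drops more than $r$ below its starting level. Then $\Pr(B_r)\to0$ as $r\to\infty$.

On $\{n_0<m\}\cap C_r\cap B_r^c$, the finite ladder has $r+m\le n_1<r+2m$. It then follows the unbounded walk, staying at or above $m$, until it reaches a level $\ge N$. The probability that this happens by time $M$ tends to zero as $N\to\infty$. Hence

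$$c_r\big[\Pr(n_0<m)-\Pr(B_r)\big]-o(1)\le\Pr(n_0<m;\ n_1,\dots,n_M\ge m)\le\frac1{M+1}.$$

The last inequality holds because the shifts of that event by $0,\dots,M$ are disjoint and equally probable. Let $N$, then $M$, then $r$ tend to infinity. This gives $\Pr(n_0<m)\to0$. The same argument with downward leaks and $d_+$ gives $\Pr(n_0>2N-m)\to0$.

*The response.* Drive $Y$ and $\tilde Y$ with the same flip clock and the same draws. They agree unless the last ring was blocked, which requires $n<m$ or $n>2N-m$ just before that ring. The state just before the last ring has the stationary law, since the clock is Poisson. So $\Pr(Y\ne\tilde Y)\to0$, and the stationary response tends to $\tilde v$ in $L^1(P)$. This proves Theorem 1. ∎

## III. Proof of the bounds for Gaussian signals

*Theorem 2(a).* First, $I_{\rm ad}(H)$ is attained. For $H=\infty$, take $g$ to be the identity. For finite $H$, take a maximising sequence with bins sorted by decreasing probability. Since $p_z\le1/z$, the bins beyond the $n$th carry mass at most $H/\ln n$.

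A subsequence of the bin indicators therefore converges weak* to a randomised encoder $(\alpha_z)$ with entropy at most $H$ and optimal information. The randomised encoders with the same $\langle\alpha_z\rangle$ and $\langle\alpha_zw\rangle$ form a weak*-compact convex set. Its extreme points are deterministic, by the usual purification argument [15]. Indeed, if two of the $\alpha_z$ exceed some $\delta>0$ on a set of positive measure, they can be perturbed oppositely there by a small function orthogonal to $1$ and $w$.

Let $g$ be optimal, and put

$$a=\operatorname{logit}\mathbb E[w(U)\mid g(U)]-\operatorname{logit}\langle w\rangle.$$

This function is integrable by Jensen's inequality. It is not identically zero, since $I_{\rm ad}(H)>0$. Mutual information is convex in the channel, so

$$I(g,v)\ge I(g,w)+\langle a(v-w)\rangle.$$

For $f\in C_c^\infty$, let $v_t=\sigma(\kappa+\lambda u+tf)$. By (S3), $v_t\in\mathcal K_\lambda$ for small $t>0$ whenever $\langle fLw\rangle>0$. If $I_*(H)=I_{\rm ad}(H)$, every such $f$ must satisfy $\langle aw(1-w)f\rangle\le0$. These two linear functionals of $f$ are then proportional. Since $Lw=\lambda w(1-w)[\lambda(1-2w)-u]$, it follows that

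$$a=c\,[u-\lambda(1-2w)]\quad\text{almost everywhere, for some }c>0.$$

The right side is strictly increasing and not affine. The left side takes countably many values if $H<\infty$, and is affine if $H=\infty$. This is a contradiction.

*Theorem 2(b).* Gross's inequality [16] states that $\langle v\ln v\rangle-\langle v\rangle\ln\langle v\rangle\le\frac12\langle v'^2/v\rangle$. Apply it to $v$ and to $1-v$. For $v\in\mathcal K_\lambda$, Gaussian integration by parts then gives

$$2I(U,Y)\le\ell(v)\le\lambda\langle v'\rangle.\tag{S5}$$

By Cauchy–Schwarz, $\langle v'\rangle^2\le\ell(v)\langle v(1-v)\rangle$, so $\ell(v)\le\lambda^2\langle v(1-v)\rangle$. Topsøe's bounds [17] are

$$4p(1-p)\le h(p)/\ln2\le[4p(1-p)]^{1/\ln4}.\tag{S6}$$

Write $I=I(U,Y)$. The first bound and $\langle h(v)\rangle\le\ln2-I$ give $I\le\frac{\lambda^2}8(1-I/\ln2)$, which is (3).

Taylor expansion gives $I_{\rm ad}(\infty)\sim\lambda^2/[8\cosh^2(\kappa/2)]$ as $\lambda\to0$. By Theorem 1, $I_*(\infty)$ is at least the adiabatic value at $\kappa=0$. Together with (3), this shows $I_*(\infty)\sim\lambda^2/8$. ∎

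## IV. Switches with two or three states

For two states and a Gaussian signal, the stationary equation is $Lv=k(u)(v-w)$, where $k>0$ is the total flip rate. As in optimal stopping [18], use the natural scale

$$x=s(u)=\int_0^ue^{t^2/2}\,dt,\qquad L=e^{u^2}\partial_x^2 .$$

Convexity below refers to $x$. Thus $v$ is strictly convex where $v>w$ and strictly concave where $v<w$. The slope $w_x\propto w'P$ is strictly log-concave in $u$. So $w$ is strictly convex up to a point $x_*$ and strictly concave beyond it.

*A single crossing.* Take a maximal interval on which $v>w$, with finite left end $x_1$. There $v_x\ge w_x>0$. Convexity and boundedness force a finite right end $x_2$, and

$$w_x(x_2)\ge v_x(x_2)>v_x(x_1)\ge w_x(x_1).$$

Hence $x_1<x_*$. Symmetrically, a finite right end of a maximal interval with $v<w$ exceeds $x_*$. It follows that a point with $v<w$ never precedes a point with $v>w$.

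A bounded convex or concave function on $\mathbb R$ is constant, and a constant does not solve the equation. So there is a finite crossing point $u_0$. To its left $v\ge w$ and $v$ is convex, and to its right $v\le w$ and $v$ is concave. Being bounded, $v$ is non-decreasing, and its slope $v_x$ is largest at the crossing. Thus

$$0\le v'P\le\rho_0:=w'(u_0)P(u_0).$$

For any $R>0$, this gives $\langle v'\rangle\le2R\rho_0+P(R)$. If $\rho_0\le\rho<1$, choose $R=\sqrt{2\ln(1/\rho)}$ in this bound. Then (S5) gives

$$I(U,Y)\le\lambda\rho\,\big(1+\sqrt{2\ln(1/\rho)}\big).\tag{S7}$$

Since $\rho_0\le\lambda e^{\lambda^2/2-|\kappa|}$, the last claim of Theorem 2(c) follows.

*Triggers.* The trigger response $v_{a,b}$ equals $w$ outside $(a,b)$ and interpolates affinely in $x$ inside. It is a limit of two-state responses. Indeed, reversibility gives $v(u)=\mathbb E_u[w(U_\zeta)]$, where $\zeta$ is a killing time of rate $k(U_t)$. For $k=1/n+n\operatorname{dist}(u,[a,b])$, this time tends to the exit time from $[a,b]$ as $n\to\infty$.

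For the comparison, label all points by $x$. For $b>x_*$, let $T$ be the tangent to $w$ at $b$. It meets $w$ at one other point $a<x_*$, and $T\ge w$ on $[a,\infty)$. The trigger $\tilde v=v_{a,b}$ equals $\max(w,T)$ to the left of $b$. It varies continuously with $b$, from $w$ at $b=x_*$ to the pointwise limit $1$ as $b\to\infty$. These triggers and their reflected counterparts therefore realise every mean in $(0,1)$.

Let $v$ be a two-state response with $\langle v\rangle=\langle\tilde v\rangle$. I claim that a point $x_1$ with $v<\tilde v$ never precedes a point $x_2$ with $v>\tilde v$. For $\tilde v=w$ this was shown above. By reflection, it remains to treat $b>x_*$.

Suppose such points exist. Since $\tilde v\ge w$, we have $v(x_2)>w(x_2)$. So $v\ge w$ and $v$ is convex up to $x_2$, which forces $x_1\in(a,b)$. The convex function $v-T$ is negative at $x_1$ and non-negative at $x_3=\min(x_2,b)$, so it has positive slope at $x_3$. Beyond $x_3$, the inequality $v>T\ge w$ keeps $v$ convex and therefore persists. Then $v$ is unbounded, a contradiction.

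As the means agree, the claim implies $\langle v1_{u<c}\rangle\ge\langle\tilde v1_{u<c}\rangle$ for all $c$. Now take any finite-valued encoder $g$; these suffice for the supremum, by merging small bins. Order its bins by increasing $v_z$. Let $\tilde g$ use consecutive intervals with the same probabilities in the same order, following the contiguous-binning idea of Ref. [1]. Write $\tilde v_z$ for the averages of $\tilde v$ on these intervals.

Because $v$ is monotone, the partial sums of $p_z(\tilde v_z-v_z)$ are non-positive, and their total is zero. Concavity of $h$ and summation by parts give

$$\sum_zp_z[h(\tilde v_z)-h(v_z)]\le\sum_zp_zh'(v_z)(\tilde v_z-v_z)\le0.$$

So $I(\tilde g,\tilde v)\ge I(g,v)$ at the same cost. This completes the proof of Theorem 2(c).

*Three states.* By reflection and continuity, assume $\kappa'>\kappa$, and put $\hat w=\sigma(\kappa'+\lambda u)$. Take an on state with $E_1=0$, an off state with $E_0=\kappa'$, and an off trap $\ast$ with $e^{-E_*}=e^{-\kappa}-e^{-\kappa'}$. The equilibrium bias is $\kappa$. Choose

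$$k_{01}=k\hat w,\qquad k_{10}=k(1-\hat w),\qquad k_{*1}=\delta e^{\gamma u},\qquad k_{1*}=\delta e^{(\gamma-\lambda)u-E_*}.$$

From $Lq_*=-J_*$, using cutoffs as in Section I, we get $\langle J_*\rangle=0$ and $\langle q_*'^2\rangle=\langle q_*J_*\rangle$. The first identity gives $\langle q_*e^{\gamma u}\rangle\le e^{-E_*+(\gamma-\lambda)^2/2}$. The second, with the Gaussian Poincaré inequality, gives $\operatorname{Var}q_*=O(\delta)$ at fixed $\gamma$, uniformly in $k$. Hence

$$\langle q_*\rangle\le e^{-E_*-\gamma\lambda+\lambda^2/2}+O(\sqrt\delta).$$

This is arbitrarily small if $\gamma$ is large and then $\delta$ is small. The equation for state $0$ reads

$$q_0=k(k-L)^{-1}\big[(1-\hat w)(1-q_*)\big].$$

The operator $k(k-L)^{-1}$ is a contraction on $L^1(P)$ that tends strongly to the identity as $k\to\infty$. So $v=1-q_0-q_*$ approaches $\hat w$, which proves Theorem 2(d). ∎

## V. The low-cost scaling limit

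For $H<\ln2$, define $p<1/2$ and $t$ by $h(p)=H$ and $\Pr(U>t)=p$. As $H\to0$,

$$p\sim H/\ln(1/H),\qquad t\sim\sqrt{2\ln(1/H)}.$$

An encoder of entropy at most $H$ has a bin of probability above $1/2$, and hence at least $1-p$. Let $c$ be the average of $v$ on that bin, so $|c-\langle v\rangle|\le p$. Then

$$I(g,v)\le\sum_zp_zD(v_z\|c)\le-p\ln\min(c,1-c).\tag{S8}$$

Conversely, let $v_+$ be the average of $v$ on $\{u>t\}$. A single threshold at $t$ achieves

$$I\ge pD(v_+\|\langle v\rangle)\ge p\,\big[v_+\ln(1/\langle v\rangle)-h(v_+)\big].\tag{S9}$$

For $v=w$, these two bounds and reflection give the first limit in (4).

*Two states, upper bound.* Fix $0<\epsilon<1$. If both $\langle v\rangle$ and $1-\langle v\rangle$ are at least $e^{-(1+\epsilon)\lambda t}$, then (S8) gives $I\le(1+\epsilon+o(1))\lambda tp$.

Otherwise, by reflection, assume $\langle v\rangle<e^{-(1+\epsilon)\lambda t}$. Section IV gives $\langle v\rangle\ge v(0)/2\ge w(\min(u_0,0))/2$. Hence $u_0\le-(1+\epsilon)t+O(1)$, and $\rho_0\le p^{1+\epsilon}$ for small $H$. By (S7), $I=o(p)$. Both estimates are uniform in the rates.

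*Two states, lower bound.* Use the trigger frozen on $a<u<t$, with $a=-(1-\epsilon)t$. Since $|s(u)|\le|u|e^{u^2/2}$ and $s(t)\ge e^{(t-1)^2/2}$,

$$\langle v\rangle\le w(a)+p+\frac{t^2+|s(a)|}{s(t)}=e^{-(1-\epsilon)\lambda t+O(1)}.$$

Also $v_+\to1$, so (S9) gives $I\ge(1-\epsilon-o(1))\lambda tp$. Thus $I_2(H)\sim\lambda tp$, the second limit in (4).

*All passive switches.* Let $B=\sin^2\theta$, where $\theta$ rises linearly from $0$ at $t-1/t$ to $\pi/2$ at $t$ and is constant elsewhere. Since $\Pr(U>t-1/t)=O(p)$,

$$\langle B\rangle=O(p),\qquad\Sigma(B)\ge-4\langle\theta'^2\rangle\ge-Ct^2p$$

for a constant $C$. Put $\delta=Ct^2p/\Sigma(v^\circ)$ and $v=\delta v^\circ+(1-\delta)B$. Concavity of $\Sigma$ gives $v\in\mathcal K_\lambda$ for small $H$. Moreover, $\langle v\rangle=O(t^2p)$ and $v_+\to1$. By Theorem 1 and (S9),

$$I_*(H)\ge(1-o(1))\,p\ln(1/p)\sim H.$$

The bound $I_*(H)\le H$ completes the proof of Theorem 3. ∎

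## VI. Derivation of the shot-noise advantage

*Theorem 4(a).* The gain comes from the time irreversibility of non-Gaussian linear processes [19], in the following form: there is $\phi\in\mathcal C$ with $\langle u\phi\rangle=0$ and $\langle uL\phi\rangle=2$.

Suppose there is none. Then $\langle uL\phi\rangle=c\langle u\phi\rangle$ on $\mathcal C$, and $\phi=u$ shows $c=-1$. Let $\hat P(\xi)=\langle e^{i\xi u}\rangle$ and $\Psi(\xi)=\nu(\mathbb Ee^{i\xi A}-1)$. Stationarity gives $\xi\hat P'=\Psi\hat P$, and $\hat P$ has no zeros. For $\phi=e^{i\xi u}$,

$$\langle uL\phi\rangle=i(\xi\hat P''-\Psi\hat P')=i(\Psi'\hat P-\hat P'),\qquad-\langle u\phi\rangle=i\hat P'.$$

Equating these gives $\xi\Psi'=2\Psi$, so $\Psi\propto\xi^2$ on each half-line. But $\Psi$ is bounded and not identically zero, a contradiction.

Take such a $\phi$, and set $f=(1+\epsilon)u+\epsilon\phi$. For a sufficiently small fixed $\epsilon>0$,

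$$\langle fL(f-u)\rangle=\epsilon+O(\epsilon^2)>0,\qquad\operatorname{Var}f\ge(1+\epsilon)^2.$$

For $v=\sigma(\lambda f)$, (S3) and dominated convergence give, as $\lambda\to0$,

$$\Sigma(v)=\tfrac{\lambda^2}4\langle fL(f-u)\rangle+o(\lambda^2),\qquad I(U,Y)=\tfrac{\lambda^2}8\operatorname{Var}f+o(\lambda^2).$$

So $v\in\mathcal K_\lambda$ for small $\lambda$, and Theorem 1 applies. The Gaussian limit was found in Section III.

*Theorem 4(b).* The Laplace kicks have scale $\beta=1/\sqrt{2\mu}$. Let $\mathcal F$ be the event that $U$ and $U+A$ have opposite signs. Stationarity, tested on smooth approximations of $|u|$, gives

$$\langle|u|\rangle=\nu\,\mathbb E\big[|U+A|-|U|\big]=2\nu\,\mathbb E\big[|U+A|\,1_{\mathcal F}\big]=2\nu\beta\Pr(\mathcal F).$$

The second equality uses $\mathbb EA=0$. The third holds because the overshoot is exponential with mean $\beta$. For the step response $v=\sigma(c\operatorname{sgn}u)$,

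$$\ell(v)=\nu\Pr(\mathcal F)\,c\tanh(c/2),\qquad\lambda\langle uv\rangle=\tfrac\lambda2\langle|u|\rangle\tanh(c/2).$$

These are equal at $c=\lambda\beta$. Since $U$ is symmetric, Theorem 1 gives (5).

Finally, let $\eta(\lambda)=h(\sigma(\lambda))$, so that $\eta'=-\lambda\sigma(1-\sigma)$. By (S6), $\eta^2<4(\ln2)^2\sigma(1-\sigma)$ for $\lambda>0$. Hence $(1/\eta)'>\lambda/[4(\ln2)^2]$. Integrating from $0$ and rearranging gives

$$\ln2-\eta(\lambda)>\big(8/\lambda^2+1/\ln2\big)^{-1}.$$

For $\mu\le1/2$ we have $\beta\ge1$, so the right side of (5) is at least $\ln2-\eta(\lambda)$. ∎

## References

[1] M. Tegmark and T. Wu, Entropy **22**, 7 (2020).

[2] D. J. Strouse and D. J. Schwab, Neural Comput. **29**, 1611 (2017).

[3] J. Berx, *Geometry and universal scaling of Pareto-optimal signal compression*, arXiv:2511.04329.

[4] A. E. Allahverdyan, D. Janzing and G. Mahler, J. Stat. Mech. P09011 (2009).

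[5] J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).

[6] A. C. Barato, D. Hartich and U. Seifert, New J. Phys. **16**, 103024 (2014).

[7] S. G. Das, M. Rao and G. Iyengar, *A universal lower bound on the free energy cost of molecular measurements*, arXiv:1608.07663.

[8] I. Nemenman, *Gain control in molecular information processing: Lessons from neuroscience*, arXiv:1108.0736.

[9] R. D. Astumian, P. B. Chock, T. Y. Tsong, Y.-D. Chen and H. V. Westerhoff, PNAS **84**, 434 (1987).

[10] P. Skrzypczyk, A. J. Short and S. Popescu, Nat. Commun. **5**, 4185 (2014).

[11] M. P. Müller, Phys. Rev. X **8**, 041051 (2018).

[12] O. Raz, Y. Subaşı and C. Jarzynski, Phys. Rev. X **6**, 021022 (2016).

[13] M. E. Hellman and T. M. Cover, Ann. Math. Statist. **41**, 765 (1970).

[14] K. Sato, *Lévy Processes and Infinitely Divisible Distributions* (Cambridge University Press, 1999), Theorems 17.5 and 27.13.

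[15] A. Dvoretzky, A. Wald and J. Wolfowitz, Pacific J. Math. **1**, 59 (1951).

[16] L. Gross, Amer. J. Math. **97**, 1061 (1975).

[17] F. Topsøe, J. Inequal. Pure Appl. Math. **2**, Art. 25 (2001).

[18] S. Dayanik and I. Karatzas, Stochastic Process. Appl. **107**, 173 (2003).

[19] G. Weiss, J. Appl. Probab. **12**, 831 (1975).
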